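# StairOrder: Approximation Schemes for Joint Weight–Activation Channel Reordering under Uniform Quantization Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In per-group quantization, the channel order decides which values share a scale. A linear layer must use one order for both its activations and its weights, and the quantity that matters is the error at its output. PermuQuant analyzes one operand at a time and selects the shared order by a heuristic score. We study the shared-order problem in the standard first-order uniform-noise model. We first show that sorting by any fixed finite set of per-channel scores, including those of PermuQuant, has an unbounded approximation ratio. We then propose **StairOrder**. When each group is rotated by a Haar-random orthogonal matrix, it finds an order whose expected output error is within **1+ε** of the optimum, for every weight matrix and every activation distribution with finite second moments. For fixed ε its running time is polynomial, with an exponent independent of the group size $g$. Without rotations, it gives a (1+ε)-approximation of the second-moment objective in polynomial time for fixed $g$ and ε. Under the extremal-control assumption, this extends the $O(\log g)$ guarantee of PermuQuant to the layer output. Finally, sharing one order between two layers is NP-hard to approximate within an exponential factor, already for $g=3$. The results are theoretical, and the exponents in the running times are large.

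## 1 Introduction

Low-bit inference for diffusion and language models relies on per-group quantization, where every $g$ consecutive channels share one scale. Permuting the channels changes these groups without changing the function of the layer. A permutation also commutes with every pointwise nonlinearity, so it can often be folded into neighboring modules where a rescaling or a rotation cannot [1, 2].

PermuQuant [1] gives a guarantee for this technique. Under a uniform-noise model and an extremal-control assumption, sorting by second moment approximates the best order for *one* operand within $O(\log g)$. The deployed method, however, must order *two* operands at once. It sorts by a weighted geometric mean of activation and weight second moments, and keeps the original order if sorting does not help. This step has no guarantee, and its authors leave optimal permutation design as future work.

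The two-operand problem is different in kind. Activation noise is multiplied by the weights, and weight noise by the activations. The cost of a group is therefore a product, and each channel is a point in the plane. Groups of equal cost can lie at widely separated scales. A channel that is small in both coordinates is useful to all of them, so the groups cannot be chosen scale by scale.

The **key insight** is that this long-range competition can be uncrossed. The groups of an optimal solution can be collected into classes that lie along a staircase. Channels can then be exchanged between distant classes, at little cost, until straight lines separate those classes. A dynamic program can search all solutions of this form.

Our contributions are as follows. All are stated in the noise model of Sec. 3.1.

- For randomly rotated groups, we give a polynomial-time approximation scheme for the expected output error (Theorem 3.3). It assumes only finite second moments, and both the number and the size of the groups are part of the input.
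- For unrotated groups, we give an approximation scheme for the second-moment objective, polynomial for each fixed $g$. Under extremal control, it approximates the output error within $O(\log g)$ (Theorem 3.5).
- We show that fixed sorting rules have no finite approximation ratio. We also show that, unless P = NP, Theorem 3.3 cannot be made exact and neither theorem extends to two layers sharing an order (Sec. 4).

## 2 Related Work

### 2.1 Model Quantization

Channel reordering appears in RPTQ [3], which clusters channel ranges, and in DuQuant [4], which distributes outliers in a zigzag pattern. Rotations suppress outliers [5], and recent methods confine them to blocks [6]. PeRQ [2] permutes channels before a block rotation. It bounds activation outliers by block $\ell_1$ masses and balances these masses greedily. WUSH [7] and fixed-point smoothing [8] treat both operands, but optimize transforms or scales for *given* groups. Our error formula, Eq. (1), is the one used in [8].

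The closest guarantee is the one-operand theorem of PermuQuant [1]. We know of no earlier approximation guarantee for choosing the shared order to minimize output error.

### 2.2 Partitioning and Scheduling

Sums of products of group totals occur in multi-channel data broadcast [9], without the equal-size constraint. Approximation schemes for load balancing and vector assignment [10, 11] round items against a common scale. A product has no such scale, since totals $(R,1/R)$ and $(1/R,R)$ cost the same for every $R$.

We use three earlier ideas. Distinguishing a few large items from the bulk is standard in those schemes. The pooling argument that starts Lemma A.5 is due to Rayo and Segal [12], in information design. Splitting a dynamic program at an extreme item follows Baptiste [13] and Even et al. [14]. The main new steps are the reduction to a sparse staircase and the exchange argument in Appendix A.3.

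## 3 Method

Sec. 3.1 defines the output error. Sec. 3.2 reduces it to two partition problems in the plane. Sec. 3.3 presents the algorithm and its guarantees.

### 3.1 Background

Consider a layer with weights $\mathbf W\in\mathbb R^{d\times d'}$ and a random input $\mathbf x\in\mathbb R^d$. The law of $\mathbf x$ may mix tokens, prompts and diffusion timesteps. Channel $i$ has second moments
$$a_i=\mathbb E x_i^2<\infty,\qquad w_i=\sum_j W_{ij}^2,\qquad v_i=(a_i,w_i).$$
For a set $G$ of channels, write $a(G)=\sum_{i\in G}a_i$ and $w(G)=\sum_{i\in G}w_i$. An order induces a partition $P$ into $K=d/g$ groups of size $g$.

Each group $G$ may be transformed by an orthogonal matrix $U_G$, applied to $\mathbf x_G$ and to every column $\mathbf W_{G,j}$. A block $\mathbf z$ is then quantized with step $\|\mathbf z\|_\infty/Q$, where $Q=Q_x$ for activations and $Q=Q_w$ for weights.

**Noise model.** As in [8], rounding errors are independent and uniform within half a step, and products of two rounding errors are neglected. An error with step $s$ has variance $s^2/12$. After division by $(Q_x^{-2}+Q_w^{-2})/12$, the mean squared output error is
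$$\mathcal E(P,U)=\sum_{G\in P}\Big[\lambda\,w(G)\,\mathbb E\|U_G\mathbf x_G\|_\infty^2+(1-\lambda)\,a(G)\sum_j\|U_G\mathbf W_{G,j}\|_\infty^2\Big],\tag{1}$$
where $\lambda=Q_x^{-2}/(Q_x^{-2}+Q_w^{-2})$. The endpoints $\lambda\in\{0,1\}$ describe one-sided quantization.

We write $\mathcal E_{\rm plain}(P)$ for the case $U_G=I$. We write $\mathcal E_{\rm rot}(P)$ for the expectation when each $U_G$ is Haar distributed.

### 3.2 Output Error as a Function of the Order

**Two planar objectives.** Define
$$\Psi(P)=\sum_{G\in P}a(G)\,w(G),\qquad \Phi(P)=\sum_{G\in P}\Big[\lambda\,w(G)\max_{i\in G}a_i+(1-\lambda)\,a(G)\max_{i\in G}w_i\Big].$$
The objective $\Phi$ is the two-operand version of the second-moment proxy in [1]. To relate it to the unrotated error, we use the assumption of [1] on both operands. The rotated case does not need it.

**Assumption 3.1 (Extremal control).** For every set $G$ of $g$ channels,
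$$\mathbb E\|\mathbf x_G\|_\infty^2\le C_0\log_2(2g)\max_{i\in G}a_i,\qquad \sum_j\|\mathbf W_{G,j}\|_\infty^2\le C_0\log_2(2g)\max_{i\in G}w_i .$$

**Proposition 3.2 (Reduction to second moments).** *For every partition $P$:*

1. *$\mathcal E_{\rm rot}(P)=\kappa_g\Psi(P)$, where $\kappa_g\le(2\ln g+2)/g$ depends only on $g$.*
2. *$\mathcal E(P,U)\ge\Psi(P)/g$ for all orthogonal matrices $U_G$.*
3. *Under Assumption 3.1, $\Phi(P)\le\mathcal E_{\rm plain}(P)\le C_0\log_2(2g)\,\Phi(P)$.*

See Appendix A.1 for the proof.

**Intuition.** Two applications of Cauchy–Schwarz give $\Psi(P)\ge(\sum_i\sqrt{a_iw_i})^2/K$. For positive moments, equality requires the *ratio* $a_i/w_i$ to be constant within each group. It also requires the mass $\sqrt{a_iw_i}$ to be *balanced* across groups. Sorting by a geometric mean aims at neither property. The difficulty is to approach both when every group has exactly $g$ channels.

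### 3.3 StairOrder

**Classes.** The algorithm first partitions the channels into *classes*, each of size divisible by $g$. A few additive statistics of a class bound the cost of splitting it into groups.

**Staircase structure.** We prove that some near-optimal family of classes is ordered along a staircase, with activation scale increasing and weight scale decreasing. Each class has a bounded number of neighbors that are close to it in either coordinate. After exchanges between distant classes, the plane decomposes recursively into trapezoids, each cutting only a bounded number of classes.

**Search.** A dynamic program runs over all trapezoids and records the statistics of the cut classes. Each resulting class is then split into groups.

The input consists of $g$, the rational numbers $a_i,w_i$, and (for $\Phi$) a rational $\lambda$. Let $n$ be its length in bits, and let $0<\varepsilon\le1/2$.

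**Theorem 3.3 (Rotated groups).** *There is a deterministic algorithm that finds a partition $\hat P$ with $\Psi(\hat P)\le(1+\varepsilon)\min_P\Psi(P)$. It runs in time $n^{f(\varepsilon)}$, where $f(\varepsilon)=2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ does not depend on $g$. Consequently, for every layer and input distribution with the given second moments,*
$$\mathcal E_{\rm rot}(\hat P)\le(1+\varepsilon)\min_P\mathcal E_{\rm rot}(P).$$

The proof is in Appendix A.3. The same order, with random rotations, also competes with unrotated groups and with optimized block rotations.

**Corollary 3.4.** *Without Assumption 3.1, the partition of Theorem 3.3 satisfies*
$$\mathcal E_{\rm rot}(\hat P)\le(1+\varepsilon)(2\ln g+2)\min_{P,U}\mathcal E(P,U).$$

The next theorem treats the pipeline that uses a permutation alone.

**Theorem 3.5 (Unrotated groups).** *There is a deterministic algorithm that finds $\hat P$ with $\Phi(\hat P)\le(1+\varepsilon)\min_P\Phi(P)$ in time $(n/\varepsilon)^{O(\varepsilon^{-2}\log^2(g/\varepsilon))}$. Under Assumption 3.1,*
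$$\mathcal E_{\rm plain}(\hat P)\le(1+\varepsilon)\,C_0\log_2(2g)\min_P\mathcal E_{\rm plain}(P).$$

The proof is in Appendix A.4.

## 4 Comparison and Lower Bounds

The results of this section are proved in Appendix A.5.

### 4.1 Comparison with Sorting Rules

A *sorting rule* orders channels by a fixed function of $(a_i,w_i)$ and breaks ties by input position. PermuQuant chooses among the scores $a_i^\theta w_i^{1-\theta}$, $\theta\in[0,1]$, and the original order.

**Proposition 4.1 (Sorting has unbounded ratio).** *Fix $g\ge2$ and a finite set of sorting rules. There are layers on which all these rules, and the original order, exceed the optimum by an arbitrarily large factor, for both $\mathcal E_{\rm plain}$ and $\mathcal E_{\rm rot}$. With $d=3g$, the same holds simultaneously for all scores $a_i^\theta w_i^{1-\theta}$, $\theta\in[0,1]$. These layers satisfy Assumption 3.1 with $C_0=1$.*

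Thus neither a search over $\theta$ nor an acceptance test yields a worst-case guarantee.

### 4.2 Limits of Efficient Reordering

**Proposition 4.2 (Hardness).** *Let $g=3$.*

1. *Minimizing $\Psi$ exactly is strongly NP-hard.*
2. *Suppose two layers with different inputs must share one partition. It is NP-hard to approximate the minimum of $\Psi_1+\Psi_2$, or of $\Phi_1+\Phi_2$, within a factor $2^d$.*

Projections that read the *same* input, such as query, key and value projections, remain covered by our theorems: concatenate their columns.

## 5 Conclusion

We studied the order shared by the weights and activations of a layer under first-order uniform noise. Fixed sorting rules can be arbitrarily far from optimal for this problem. With per-group random rotations, second moments determine the expected error, and the best order can be approximated to any fixed accuracy in polynomial time. Without rotations, the same holds for the second-moment objective at fixed group size. Unless P = NP, neither statement extends to two layers sharing one order.

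## A Proofs

We write $\Delta(I)=\sum_{i\in I}a_iw_i$ and $\Delta=\Delta([d])$. Under either objective, the cost of a group $G$ is at least $\Delta(G)$, and
$$\max_{i\in G}a_i\max_{i\in G}w_i\ \le\ \text{cost}(G)\ \le\ g^2\max_{i\in G}a_i\max_{i\in G}w_i.\tag{2}$$
For $\Phi$, the factor $g^2$ can be replaced by $g$. We write OPT for the minimum of the objective under discussion. Inequalities between vectors are coordinatewise.

### A.1 Proofs of Proposition 3.2 and Corollary 3.4

For Haar $U$, we have $\mathbb E\|U\mathbf z\|_\infty^2=\kappa_g\|\mathbf z\|_2^2$, where $\kappa_g=\mathbb E\|\mathbf u\|_\infty^2$ and $\mathbf u$ is uniform on the sphere. Substituting in (1) gives $\mathcal E_{\rm rot}=\kappa_g\Psi$. A standard Gaussian vector $Z\in\mathbb R^g$ has independent length and direction, and $\Pr(Z_i^2>s)\le e^{-s/2}$. Hence
$$g\kappa_g=\mathbb E\max_iZ_i^2\le\int_0^\infty\min(1,ge^{-s/2})\,ds=2\ln g+2.$$
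Part 2 follows from $\|U\mathbf z\|_\infty^2\ge\|\mathbf z\|_2^2/g$. In part 3, the lower bound holds because an average or sum of maxima is at least the maximum of the averages or sums. The upper bound is Assumption 3.1.

For the corollary, Theorem 3.3 gives, for every $P$ and $U$,
$$\kappa_g\Psi(\hat P)\le(1+\varepsilon)\kappa_g\Psi(P)\le(1+\varepsilon)g\kappa_g\,\mathcal E(P,U).\qquad\square$$

### A.2 The Dynamic Program

**Normalization.** It suffices to obtain ratio $1+O(\varepsilon)$ when $N=1/\varepsilon$ is an integer and $N\ge100$. We may also assume that all moments are positive, that the $w_i$ are distinct, and that the sums $a_i+w_i$ are distinct.

To justify this, scale the moments to integers bounded by $L\ge1$, and add $i\varepsilon/(3Ld^3)$ to both $a_i$ and $w_i$. This raises the cost of every partition by an amount in $[0,\varepsilon]$. By (2), every original cost is either $0$ or at least $1$. A positive optimum therefore loses only another factor $1+\varepsilon$, and a zero optimum is recovered exactly.

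**Designs.** Both algorithms use the following framework. There is a finite set of *labels*. Each label has a finite commutative monoid of *tallies* and a *fee* in $[0,\infty]$ for each tally. For each label, each channel has a possibly empty menu of *options*. An option has a tally and a nonnegative *price*. In our applications, all these data are computable in polynomial time.

A *design* partitions the channels into nonempty classes, labels each class, and selects an option for each channel under its class label. Labels may repeat. The *charge* of a design is the sum of all prices, plus the fee of the total tally of each class.

A set of channels *cuts* a class if it contains some but not all of its channels. A *window* is the set of channels whose points $v_i$ lie in an intersection of at most three open or closed halfplanes. There are $O(d^6)$ windows, and they can be listed in polynomial time.

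A design has *width at most $b$* if some family $\mathcal F$ of windows satisfies three conditions:

- $\mathcal F$ contains $\emptyset$ and $[d]$.
- Every member cuts at most $b$ classes.
- Every nonempty member is a disjoint union $\{i\}\cup I'\cup I''$ with $I',I''\in\mathcal F$.

**Lemma A.1 (Search).** *Let $Z$ be the number of (label, tally) pairs, and let $b\ge2$. In time $(bZ)^{O(b)}\operatorname{poly}(n/\varepsilon)$, one can find a design whose charge is at most that of every design of width at most $b$.*

*Proof.* A state is a window $I$ together with a list of at most $b$ (label, tally) pairs. It is realized by a design on $I$ in which some classes are marked open and match the list. The fees of open classes are not yet paid. Start from the empty design and process windows by increasing size.

For every decomposition $I=\{i\}\cup I'\cup I''$ with windows $I',I''$, take any stored realizations on $I'$ and $I''$. Make $\{i\}$ an open class with any label and option. There are now at most $2b+1$ open classes. Try every way of merging open classes of equal label and then closing some of them, so that at most $b$ remain open. Keep the cheapest realization of each state.

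Now fix a design of width at most $b$. For $I\in\mathcal F$, restrict it to $I$ and mark exactly the cut classes open. This restriction arises by one transition from the restrictions to $I'$ and $I''$. By induction, the stored realization of its state is no more expensive. Take $I=[d]$, which cuts no class. $\square$

**Lemma A.2 (Ordering).** *Let $\prec$ be a strict partial order on $\{1,\dots,T\}$ such that $t\prec u$ implies $t<u$. Suppose each element is incomparable with at most $c$ others. Then $u>t+2c$ implies $t\prec u$.*

*Proof.* If $t<u$ are incomparable, then by transitivity every index between them is incomparable with $t$ or with $u$. Hence $u-t-1\le2(c-1)$. $\square$

**Lemma A.3 (Separation).** *Number the classes of a design $1,\dots,T$, and let $t(i)$ be the class of channel $i$. Suppose a linear function gives the points $v_i$ distinct heights, and each channel has a halfplane $H_i$ with the following properties.*

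- **(S1)** *Let $j$ be higher than $i$. If $t(j)>t(i)+h$, then $v_j\in H_i$. If $t(j)<t(i)-h$, then $v_j\notin H_i$.*
- **(S2)** *Let $i,j,k$ have increasing heights. If $t(i)\le t(j)$, $v_j\in H_i$ and $v_k\in H_j$, then $v_k\in H_i$. If $t(i)\ge t(j)$, $v_j\notin H_i$ and $v_k\notin H_j$, then $v_k\notin H_i$.*

*Then the design has width at most $4h+2$.*

*Proof.* We use the windows
$$I(p,q,z)=\{j:\ \text{height}(j)>z,\ v_j\in H_p,\ v_j\notin H_q\},$$
where $p$ and $q$ have heights at most $z$. Either may be a dummy. In that case its condition is dropped, and we set $t(p)=1$ or $t(q)=T$, respectively. We start with two dummies and the window $[d]$.

We maintain the invariant that every class with index strictly between $t(p)+h$ and $t(q)-h$ lies entirely in the window. By (S1), the window meets only classes in $[t(p)-h,t(q)+h]$. It therefore cuts at most $4h+2$ classes.

Let $i$ be the lowest channel of a nonempty window, with height $z'$. If $t(i)\notin[t(p),t(q)]$, decompose the window into $\{i\}$, $I(p,q,z')$ and $\emptyset$. The invariant persists.

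Otherwise, decompose it into $\{i\}$, $I(p,i,z')$ and $I(i,q,z')$. These sets are disjoint and cover the window. They are contained in it by (S2). A class strictly between $t(i)+h$ and $t(q)-h$ lies in the old window, so its channels are higher than $i$. By (S1) they lie in $H_i$, and hence in $I(i,q,z')$. The other side is symmetric. $\square$

### A.3 Proof of Theorem 3.3

**Lanes.** Let $r=\min(g,N+1)$, $g_1=\dots=g_{r-1}=1$ and $g_r=g-r+1$. In this section, a class $C$ of *multiplicity* $m(C)$ is divided into $r$ *lanes*, where lane $\ell$ has $m(C)g_\ell$ channels. Classes are merged lane by lane.

Let $\mathbf a(C),\mathbf w(C)\in\mathbb R^r$ be the vectors of lane totals. Define
$$\beta(x,y)=\sum_{\ell\ne\ell'}x_\ell y_{\ell'}+\sum_{\ell:\,g_\ell>1}x_\ell y_\ell,\qquad V(C)=\frac{\beta(\mathbf a(C),\mathbf w(C))}{m(C)},\qquad F(C)=\frac{a(C)w(C)}{m(C)}.$$
On nonnegative vectors, $\beta$ is monotone and $\beta(x,y)\le\|x\|_1\|y\|_1$. Thus, if $\xi,\zeta\ge0$ satisfy $\|\xi\|_1\le\eta\|x\|_1$ and $\|\zeta\|_1\le\eta\|y\|_1$ with $\eta\le1$, then
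$$\beta(x+\xi,y+\zeta)\le\beta(x,y)+3\eta\|x\|_1\|y\|_1.\tag{3}$$

**Lemma A.4 (Assembly).** *A class $C$ can be split in polynomial time into groups of total $\Psi$-cost at most $\Delta(C)+V(C)$.*

*Proof.* Let $m=m(C)$. Distribute each lane independently and uniformly at random among $m$ groups, with $g_\ell$ channels per group. Channels in different lanes meet with probability $1/m$. Distinct channels in lane $\ell$ never meet if $g_\ell=1$. Otherwise they meet with probability $(g_\ell-1)/(mg_\ell-1)\le1/m$. The expected cost is therefore at most $\Delta(C)+V(C)$. The meeting probabilities remain explicit after some channels have been placed, so conditional expectations derandomize the construction. $\square$

**Lemma A.5 (Sparsification).** *Any finite collection of classes can be merged so that $\sum F$ grows by a factor at most $1+7\varepsilon$ and the following holds. For every $x>0$, at most $2/\varepsilon^2$ classes have $a(C)\in(x,2x]$, and at most $2/\varepsilon^2$ have $w(C)\in(x,2x]$.*

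*Proof.* Write $\bar a=a(C)/m$ and $\bar w=w(C)/m$. Direct expansion gives
$$F(C\cup C')=F(C)+F(C')-\frac{mm'}{m+m'}(\bar a-\bar a')(\bar w-\bar w').$$
Merge pairs while some pair has $(\bar a-\bar a')(\bar w-\bar w')\ge0$. The remaining classes can be listed as $C_1,C_2,\dots$ with $\bar a$ increasing and $\bar w$ decreasing. All further merges join consecutive classes, so they preserve this ordering.

(a) Merge all classes whose $\bar w$ lies in the same interval $[(1+\varepsilon)^j,(1+\varepsilon)^{j+1})$. Since $F=a(C)\bar w$, this loses a factor at most $1+\varepsilon$. The new means lie in distinct intervals, so $\sum_{f\ge t}\bar w_f\le(2+1/\varepsilon)\bar w_t$.

(b) Let $\Sigma_t=a(C_1)+\dots+a(C_t)$. Starting at the right end $e$, take the shortest run $[f,e]$ whose total $a$ is at least $\varepsilon^2\Sigma_e$. Merge it and continue with $e=f-1$. Minimality gives $\Sigma_e-\Sigma_f<\varepsilon^2\Sigma_e$. The $F$-value of the merged run is at most $F(C_f)+\bar w_f(\Sigma_e-\Sigma_f)$. The total increase is therefore at most
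$$\frac{\varepsilon^2}{1-\varepsilon^2}\sum_f\bar w_f\Sigma_f\le\frac{\varepsilon^2(2+1/\varepsilon)}{1-\varepsilon^2}\sum_ta(C_t)\bar w_t\le2\varepsilon\sum_tF(C_t).$$

After renumbering, every class satisfies $a(C_t)\ge\varepsilon^2\Sigma_t$. This property survives further merges of consecutive classes. If $s$ classes have totals in $(x,2x]$, the last of them gives $2x\ge\varepsilon^2sx$, as required.

Finally, repeat (a) and (b) with the coordinates exchanged and the order reversed. The total loss is at most $(1+\varepsilon)^2(1+2\varepsilon)^2\le1+7\varepsilon$. $\square$

We now transform an optimal partition into classes of bounded width. Steps 1–4 are used only in the analysis.

**Step 1: patterns.** Make each optimal group $G$ a class of multiplicity one, placing its $r-1$ channels of largest $a_i$ in the first $r-1$ lanes. If $g_r>1$, every channel in the last lane has $a_i\le\varepsilon a(G)$. In all cases,
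$$V(G)\le(1+\varepsilon)F(G)-\Delta(G).$$

Round the vectors $\mathbf a(G)/a(G)$ and $\mathbf w(G)/w(G)$ up to multiples of $\varepsilon/r$. Call the resulting pair $(x,y)$ the *pattern* of $G$. There are at most $J=(Nr)^{2r}$ patterns. By (3),
$$\beta(x,y)F(G)\le(1+4\varepsilon)F(G)-\Delta(G).$$
Any union $C$ of groups with this pattern has $\mathbf a(C)\le a(C)x$ and $\mathbf w(C)\le w(C)y$. Hence $V(C)\le\beta(x,y)F(C)$.

Apply Lemma A.5 to each pattern separately. The resulting classes satisfy
$$\sum F\le2\,{\rm OPT},\qquad\sum V\le(1+12\varepsilon){\rm OPT}-\Delta.\tag{4}$$
Put $M=2J/\varepsilon^2$. In either coordinate, at most $M$ totals lie in any interval $(x,2x]$. Summing a geometric series gives, for every $x>0$,
$$\sum_{C:\,a(C)\le x}a(C)\le2Mx,\qquad\sum_{C:\,w(C)\le x}w(C)\le2Mx.\tag{5}$$

**Step 2: the staircase.** Let $R=16M/\varepsilon$. Say that $C$ *dwarfs* $C'$ if $a(C)\ge Ra(C')$ and $w(C)\ge Rw(C')$. Let $C_1,\dots,C_T$ be the classes that are not dwarfed. Write $S_t=(A_t,B_t)=(a(C_t),w(C_t))$, and number them so that $A_t/B_t$ is nondecreasing. From now on, $C_t$ and $S_t$ keep these original meanings, while the contents of "class $t$" may change.

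By transitivity, every other class is dwarfed by some $C_t$. Merge it into one such class. By (5), class $t$ receives a total of at most $(2M/R)S_t\le\varepsilon S_t$.

Define $t\prec u$ if $A_u\ge RA_t$ and $B_t\ge RB_u$. This order is consistent with the numbering. No $C_t$ dwarfs another, so incomparable classes are within a factor $R$ in some coordinate. Each class is thus incomparable with at most $c=2M\lceil2\log_2R\rceil$ others. By Lemma A.2, classes whose indices differ by more than $h=2c$ are comparable.

**Step 3: uncrossing.** Let $i$ and $j$ belong to comparable classes $t$ and $u$. Say that they *cross* if
$$v_i+sS_t=v_j+s'S_u\quad\text{for some }s,s'\ge0.$$
While a crossing pair exists, exchange its channels, each taking the lane of the other. The totals of class $t$ change by $sS_t-s'S_u$, and those of class $u$ by the opposite vector.

Record the exchange by adding $s$ to a counter $\sigma_{tu}$ and $s'$ to $\sigma_{ut}$. All counters start at zero. After any finite number of exchanges, put $\sigma=\max_t\sum_u\sigma_{tu}$. The current totals of class $u$ are nonnegative and at most
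$$(2+\sigma)S_u-\sum_t\sigma_{tu}S_t .$$
It follows that
$$\sigma_{tu}\le(2+\sigma)\min\{A_u/A_t,\ B_u/B_t\}.$$
Sum over $u$, using the first ratio when $u\prec t$ and the second when $t\prec u$. By (5),
$$\sigma\le(2+\sigma)\frac{4M}{R}=(2+\sigma)\frac\varepsilon4,\qquad\text{so}\qquad\sigma\le\varepsilon.$$

The process terminates. Indeed, $S_t$ and $S_u$ are linearly independent, so $(i,j,t,u)$ determines $(s,s')$. Also $s+s'>0$ because $v_i\ne v_j$. Every exchange therefore adds at least a fixed positive amount to the sum of all counters, which never exceeds $T\varepsilon$.

Steps 2 and 3 raise the lane totals of class $t$ by nonnegative amounts summing to at most $2\varepsilon S_t$, apart from decreases. They never reduce its multiplicity. By (3), its final values satisfy $V\le V(C_t)+6\varepsilon F(C_t)$ and $F\le2F(C_t)$. With (4), the final classes satisfy
$$\sum F\le4\,{\rm OPT},\qquad\sum V\le(1+24\varepsilon){\rm OPT}-\Delta.\tag{6}$$

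**Step 4: bounded width.** Use the height $a+w$, and define
$$\phi_t(a,w)=a/A_t-w/B_t,\qquad H_i=\{v:\phi_{t(i)}(v-v_i)>0\}.$$
We have $\phi_t(S_u)\ge0$ for $u\ge t$ and $\phi_t(S_u)\le0$ for $u\le t$. These inequalities are strict for comparable classes. Let $j$ be higher than $i$, and write $t=t(i)$, $u=t(j)$.

For (S1), suppose $|t-u|>h$, and write $v_j-v_i=sS_t-s'S_u$. If $s'\ge0$, the height difference forces $s>0$, which is a crossing. Hence $s'<0$. Therefore $\phi_t(v_j-v_i)=-s'\phi_t(S_u)$ has the sign of $u-t$.

For (S2), let $k$ be higher than $j$, and write $v_k-v_j=sS_u+\tau(1,-1)$. Then $s>0$, and $v_k\in H_j$ exactly when $\tau>0$. Moreover,
$$\phi_t(v_k-v_i)=\phi_t(v_j-v_i)+s\,\phi_t(S_u)+\tau\,(1/A_t+1/B_t).$$
Under the first hypothesis of (S2), all three terms are nonnegative and the first is positive. Under the second, all are nonpositive. Lemma A.3 gives width at most $b=4h+2=2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$.

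**Step 5: the algorithm.** Labels are pairs $(\alpha,\omega)$ of powers of two, with $\min_ia_i\le\alpha\le2a([d])$ and $\min_iw_i\le\omega\le2w([d])$. The options of a channel are the $r$ lanes, all at price zero.

Under label $(\alpha,\omega)$, round each $a_i$ up to a multiple of $\varepsilon\alpha/d$ and each $w_i$ up to a multiple of $\varepsilon\omega/d$. A tally records, for each lane, its size and its two rounded totals in these units. If any entry exceeds $2d/\varepsilon$, the tally becomes an absorbing overflow symbol. Thus $Z=(n/\varepsilon)^{O(r)}$.

The fee is infinite on overflow, or if the lane sizes are not $(mg_1,\dots,mg_r)$ for an integer $m\ge1$. Otherwise it is $V$ evaluated at the rounded totals, which is at least the true $V$.

Give each class $C$ in (6) the label with $a(C)\le\alpha<2a(C)$ and $w(C)\le\omega<2w(C)$. There is no overflow, and rounding raises each total by a fraction at most $2\varepsilon$. By (3), the fee is at most $V(C)+6\varepsilon F(C)$. This design has width at most $b$ and charge at most $(1+48\varepsilon){\rm OPT}-\Delta$.

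Lemma A.1 finds a design of no larger charge within the stated time. Lemma A.4 converts it to a partition of cost at most $(1+48\varepsilon){\rm OPT}$. The statement about $\mathcal E_{\rm rot}$ follows from Proposition 3.2. $\square$

### A.4 Proof of Theorem 3.5

Let $\rho=1+\varepsilon$. Let $\Gamma=\rho^D$ be the least integer power of $\rho$ with $\Gamma\ge100g/\varepsilon^3$, so $D=O(\varepsilon^{-1}\log(g/\varepsilon))$. A *corner* is a pair $(\alpha,\omega)$ of integer powers of $\rho$. Channel $i$ *fits* it if $v_i\le(\alpha,\omega)$.

**Lemma A.6 (Pools).** *Suppose $g$ divides $|I|$ and all channels of $I$ fit $(\alpha,\omega)$. Then $I$ can be split in polynomial time into groups of total $\Phi$-cost at most $\rho\Delta(I)+9g\alpha\omega/\varepsilon^2$.*

*Proof.* For $j,k\ge0$, let cell $(j,k)$ contain the channels with $a_i\in(\alpha\rho^{-j-1},\alpha\rho^{-j}]$ and $w_i\in(\omega\rho^{-k-1},\omega\rho^{-k}]$. Form as many full groups as possible inside each cell. These cost at most $\rho\Delta(I)$ in total, and fewer than $g$ channels remain in each cell.

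List the remaining channels with $j\ge k$ by increasing $j$, and cut the list into full groups. At most $j+1$ groups begin at a given $j$, and each costs at most $g\alpha\omega\rho^{-j}$. Their total cost is at most
$$g\alpha\omega\sum_{j\ge0}(j+1)\rho^{-j}\le4g\alpha\omega/\varepsilon^2.$$
Treat the channels with $k>j$ symmetrically. The two remainders together contain $0$ or $g$ channels, and cost at most $g\alpha\omega$. $\square$

**The algorithm.** A label is a corner together with a kind, *batch* or *pool*. We restrict to $\min_ia_i\le\alpha\le\rho\max_ia_i$, and likewise for $\omega$. A channel has one option if it fits the corner, and none otherwise. The tally is the class size modulo $g$, and a nonzero tally has infinite fee. Thus $Z=(n/\varepsilon)^{O(1)}$.

A pool has zero prices, and its fee at tally zero is $9g\alpha\omega/\varepsilon^2$. A batch has fee zero at tally zero. To define its prices, put
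$$f(a,w)=\lambda(\alpha-a)w+(1-\lambda)(\omega-w)a.$$
Obtain $\hat v$ from $v=(a,w)$ by setting $a$ to zero if $a\le\alpha/\Gamma$, and $w$ to zero if $w\le\omega/\Gamma$. The price of $v$ is $e(v)=f(\hat v)+2\alpha\omega/\Gamma$. On $[0,\alpha]\times[0,\omega]$ we have $f\ge0$, $|\partial_af|\le\omega$ and $|\partial_wf|\le\alpha$. Therefore
$$f(v)\le e(v)\le f(v)+4\alpha\omega/\Gamma.\tag{7}$$

Any split of a batch $C$ into groups costs at most $\Delta(C)+\sum_{i\in C}f(v_i)$. By (7) and Lemma A.6, every design yields a partition with
$$\Phi\le\rho\Delta+\text{charge}.\tag{8}$$
It remains to exhibit a cheap design of small width.

**Step 1: a cheap design.** Give each optimal group the corner obtained by rounding its two maxima up to powers of $\rho$. The *subcorners* of $(\alpha,\omega)$ are $(\alpha/\Gamma,\omega)$ and $(\alpha,\omega/\Gamma)$. A group corner *hides* another if the latter is at most one of its subcorners. A group corner that is not hidden is *exposed*. Hiding is transitive and acyclic, so every hidden corner is hidden by an exposed one.

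For each exposed corner, form one batch from all groups with that corner. Place every other group in a pool at a subcorner of an exposed corner, chosen so that all its channels fit. Each exposed corner is then the *parent* of one batch and at most two pools.

A group $G$ with exposed corner $(\alpha,\omega)$ satisfies $\sum_{i\in G}f(v_i)\le\rho\Phi(G)-\Delta(G)$. Its additional prices in (7), together with the fees of both pools of its corner, total at most
$$22g\alpha\omega/(\varepsilon^2\Gamma)\le\varepsilon\Phi(G),$$
because $\alpha\omega\le\rho^2\Phi(G)$ by (2). For the remaining groups, $(1+2\varepsilon)\Phi(G)-\Delta(G)$ is nonnegative. Hence
$$\text{charge}\le(1+2\varepsilon){\rm OPT}-\Delta.\tag{9}$$

**Step 2: the staircase.** Number the classes by nondecreasing $\alpha_t$, where $(\alpha_t,\omega_t)$ is the corner of class $t$. Define $t\prec u$ if $\alpha_u\ge\Gamma\alpha_t$ and $\omega_t\ge\Gamma\omega_u$.

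At most $D$ exposed corners share a given coordinate, since otherwise one would hide another. If two parents differ by a factor at least $\Gamma^2$ in both coordinates, they differ in opposite directions, because both are exposed. Their classes are then comparable. Each class is therefore incomparable with at most $24D^2$ others. Lemma A.2 applies with $h=48D^2$.

**Step 3: uncrossing.** Suppose $t\prec u$, channel $i$ is in class $t$, channel $j$ is in class $u$, and
$$w_i<w_j,\qquad a_j\le\alpha_t/\Gamma.$$
Exchange $i$ and $j$.

Since $w_j\le\omega_u\le\omega_t/\Gamma$, channel $j$ fits class $t$ at the smallest possible price. Since $a_i\le\alpha_t\le\alpha_u/\Gamma$ and $w_i<w_j$, channel $i$ fits class $u$. If $u$ is a batch, both channels have $\hat a=0$ there, and $f(0,\hat w)=\lambda\alpha_u\hat w$. Thus $i$ pays no more than $j$ did, and the charge does not increase. The sum $\sum_it(i)w_i$ strictly decreases, so the exchanges terminate.

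**Step 4: bounded width.** Use the height $w$ and the halfplanes $H_i=\{(a,w):a>\alpha_{t(i)}/\Gamma\}$. The first part of (S1) holds because no exchange remains. The second holds because $t(j)\prec t(i)$ implies $a_j\le\alpha_{t(i)}/\Gamma$. Property (S2) holds because the halfplanes are nested in class order.

By Lemma A.3, the width is $O(D^2)$. Lemma A.1, (8) and (9) now give a partition of cost at most $(1+3\varepsilon){\rm OPT}$ within the stated time. The statement about $\mathcal E_{\rm plain}$ follows from Proposition 3.2. $\square$

### A.5 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Any moments are realized by the constant input $x_i=\sqrt{a_i}$ and the single weight column $W_{i1}=\sqrt{w_i}$. For this layer, $\mathcal E_{\rm plain}=\Phi$ and Assumption 3.1 holds with $C_0=1$. It therefore suffices to treat $\Phi$ and $\Psi$.

Include the constant score, which produces the original order. Let $m$ be the resulting number of rules, and put $L=2m+1$. For $R>1$, consider the *anchors* $(R^s,R^{-s})$, $1\le s\le L$, and the *filler* $(R^{-L},R^{-L})$. Fix an input order on these types, with copies of each type consecutive. Each rule orders the types linearly and places at most two anchors next to the filler. Some anchor $p$ is therefore never next to the filler.

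Take one copy of $p$, $g-1$ fillers, and $g$ copies of every other anchor. Grouping $p$ with the fillers, and equal anchors together, costs at most $Lg^2$ by (2). Under every rule, the group containing $p$ also contains another anchor, so it costs at least $R$. Let $R\to\infty$.

For the geometric-mean scores, list $g-1$ fillers $(R^{-2},R^{-2})$, then $g$ copies of $(R,1/R)$, then $p=(2,2)$, and then $g$ copies of $(1/R,R)$. The optimum is at most $6g^2$. For each $\theta\in[0,1]$, one of the two types with $g$ copies has score in $[1/R,1]$, strictly between the filler and $p$. Thus $p$ is next to a filler in none of these orders, nor in the original one. Its group costs at least $2R$. $\square$

*Proof of Proposition 4.2.* For part 1, we use the strong NP-completeness of deciding whether $3K$ positive integers can be partitioned into triples of equal sum [15]. Set $a_i=w_i$ equal to these integers. Then $\Psi\ge(\sum_ia_i)^2/K$, with equality exactly for such a partition.

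For part 2, we use the NP-completeness of deciding whether a finite set of square-lattice cells can be tiled by right trominoes [16]. Three distinct cells form a right tromino exactly when both coordinate ranges are at most one. Let the set have $d$ cells, with $3\mid d$. After shrinking each run of empty rows or columns to one, all coordinates lie in $[0,L]$ with $L=2d$.

Give cell $(x,y)$ the moments $(R^x,R^{L-x})$ in the first layer and $(R^y,R^{L-y})$ in the second. If a tiling exists, (2) bounds the total cost by $6dR^{L+1}$. Otherwise every partition has a group with a coordinate range of at least two, which costs at least $R^{L+2}$. Taking $R=7d\,2^d$ gives a gap larger than $2^d$, with inputs of polynomial length. $\square$

## B Limitations

The guarantees concern Eq. (1). They do not cover deterministic rounding outside the uniform-noise model, the product of the two rounding errors, or error propagation across layers. The exact identity for rotated groups uses Haar rotations and does not hold in general for a fixed Hadamard matrix. Without rotations, the factor $1+\varepsilon$ applies to $\Phi$, and the bound on output error needs Assumption 3.1.

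The ratios in Propositions 4.1 and 4.2(2) rely on widely spread second moments, and we have not measured the gap on trained models. Finally, the dynamic programs are too slow for deployment. A practical algorithm with a constant ratio remains open.
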